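# Optimal Delays for Reference-Conditional Shift Detection via Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional conformal test martingales (CTMs) compare a data stream with a fixed reference sample, and control false alarms conditionally on that sample. We determine how quickly any test with this guarantee can detect a shift. We consider arbitrary compact classes of shifts with bounded log-likelihood ratios, in a feature space whose dimension may grow with the reference size. At small test levels, the minimax delay is given by a Gaussian-smoothed Wasserstein distance. The formula has the exact leading constant and a dimension-free error, and it covers weak shifts and shifts of fixed size together. The lower bound holds for all sequential tests. A conditional CTM attains it, using a convex confidence set obtained from Caffarelli's contraction theorem. For weak shifts at a fixed test level, the Wasserstein distance is replaced by the cost of a Schrödinger bridge. We also exhibit classes on which the optimal test matches an oracle that knows the null, while every test built on the Dvoretzky–Kiefer–Wolfowitz band fails.

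## 1 Introduction

A monitor for a deployed model rarely knows the distribution it is guarding. It has a finite sample from that distribution and reuses it at every step. Its user therefore cares about the false-alarm probability given the sample that was actually drawn.

Formally, let $D_0=(X^0_1,\dots,X^0_n)$ be i.i.d. scores from an unknown law $P$ with continuous CDF $F$. An independent stream $X_1,X_2,\dots$ is i.i.d. from $Q$, and the null hypothesis is $Q=P$. A test is a stopping time $\tau$ that may use $D_0$, the stream and independent randomness. It is **$(\alpha,\delta)$-valid** if, for every continuous $P$,

$$
\mathbb P_{D_0}\big(\mathbb P_P(\tau<\infty\mid D_0)\le\alpha\big)\ge1-\delta. \tag{1}
$$

Shaer, Bar, Prinster and Romano (2026) achieve (1) by betting on the mean of conformal p-values. They subtract the width of a Dvoretzky–Kiefer–Wolfowitz (DKW) band from each payoff. As $\alpha\to0$, their expected delay is $O(\ln(1/\alpha)/\Delta^2)$, where the *effective signal strength* $\Delta$ is the shift in the mean p-value minus the band width. They identify the width of the band and the form of the bet as limitations.

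This leaves three questions. How much of the loss caused by a finite reference is unavoidable? What should replace the band? Could a procedure of a different kind, for instance one that adds stream points to the reference, be faster under (1)?

To pose these precisely, we describe a shift by the density $q$ of $F(X_t)$, so that $dQ/dP=q\circ F$. Let $g:[0,1]\to\mathbb R^d$ be Lipschitz features with $\int g=0$ and $\int gg^\top=I_d$. A **class of shifts** is a nonempty compact set $\mathcal H\subset\mathbb R^d$, representing the densities

$$
q_h=1+\langle h,g\rangle/\sqrt n,\qquad h\in\mathcal H .
$$

The scaling is only a convention: shifts of fixed size have $|h|\asymp\sqrt n$. We assume no convexity or symmetry of $\mathcal H$.

A test has **delay at most $t$** if, for every continuous $P$ and every $h\in\mathcal H$,

$$
\mathbb P_{D_0}\big(\mathbb E_Q[\tau\mid D_0]\le t\big)\ge1-\beta .
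$$

Some allowance $\beta>0$ is necessary, because $D_0$ may happen to look like a sample from $Q$. Let $\mathrm{Del}(\alpha)$ be the infimum of such $t$ over all $(\alpha,\delta)$-valid tests.

### Preview of Our Method and Key Contributions

Let $\gamma=\mathcal N(0,I_d)$, and let $W_2$ be the quadratic Wasserstein distance. For a prior $\pi$ on $\mathcal H$, define

$$
W(\pi)=W_2(\pi*\gamma,\gamma),\qquad m(h)=|h|^2-2n\int q_h\ln q_h,\qquad V(\pi)=W(\pi)^2-\mathbb E_\pi m(h).
$$

The term $m=n(\chi^2-2\,\mathrm{KL})$ is negligible for weak shifts. The optimal effective signal strength is

$$
\rho=\Big(\inf_\pi V(\pi)\Big)_+^{1/2}, \tag{2}
$$

in the sense that

$$
\mathrm{Del}(\alpha)=\frac{2n\ln(1/\alpha)}{(\rho+O(1))^2}\qquad\text{as }\alpha\to0 .
$$

The $O(1)$ term does not depend on the dimension, the features or the class.

Here is why transport appears. Given $D_0$, the plausible null laws form an approximately Gaussian cloud $\gamma$, and the plausible shifted laws form the cloud $\pi*\gamma$. A valid test must control false alarms on most of the first cloud. Its speed is limited by the distance from the shifted law to this protected set. The largest typical distance that can be arranged is the transport distance between the clouds.

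Our contributions are as follows.

1. We determine the minimax delay under (1), with a lower bound that holds for all tests and all $\alpha$ (Theorem 3.4).
2. We attain this bound as $\alpha\to0$ with a conditional CTM that is valid for every $n$ (Theorem 3.1). Thus freezing the reference, using only ranks and requiring a supermartingale together cost only $O(1)$ in $\rho$.
3. For weak shifts and fixed $\alpha$, we bound the attainable evidence above and below by an entropic transport cost (Theorem 3.5).
4. We evaluate $\rho$ for fixed, dense and sparse shifts, and compare with the DKW band (Section 4).

## 2 Background and Related Work

### 2.1 Conditional Conformal Test Martingales

By Ville's inequality, a nonnegative supermartingale started at $1$ reaches $1/\alpha$ with probability at most $\alpha$. Standard CTMs apply this to ranks in a growing reference set (Vovk, 2021). Their guarantee is averaged over $D_0$.

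Guarantees that hold for most calibration samples were studied by Vovk (2012) and Bates et al. (2023), and for control charts by Gandy and Kvaløy (2013). Shaer et al. (2026) obtain one from a smoothed form of the bet

$$
1+\eta(\hat p_t-\tfrac12)-|\eta|\epsilon_n, \tag{3}
$$

where $\hat p_t$ is the empirical CDF of $D_0$ at $X_t$ and $\epsilon_n$ is the DKW half-width. This protects every law in a confidence set, in the spirit of Berger and Boos (1994). Our bets extend (3) directly. What is new is the choice of the set and its optimality.

### 2.2 Optimal Transport

The distance $W(\pi)$ is a Gaussian-smoothed Wasserstein distance (Goldfeld and Greenewald, 2020). Transport costs also govern testing against an adversary with a distortion budget (Barni and Tondi, 2016; Bhagoji et al., 2019). Our problem has no such adversary, and the cost arises from (1).

We use the contraction theorem of Caffarelli (2000). Its relation to convex dual potentials is developed by Gozlan and Juillet (2020) and Fathi et al. (2020). Our Lemma 3.2 can be read as a version with margins of Birnbaum's (1955) theorem that convex acceptance regions suffice for Gaussian testing.

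### 2.3 Additional Related Work

Liu, Prinster and Orabona (2026) extend conditional CTMs to unknown change times, with order-optimal dependence on the change time. Their upper bound measures the shift by $\Delta^2$, and their lower bound measures it by $\mathrm{KL}(Q\|P)$. For an immediate shift, (2) gives one quantity that governs both bounds.

Kuang and Xia (2026) construct predictive rank martingales for a fixed calibration sample and bound their delay for a chosen feature. Bhattacharyya and Ramdas (2026) study optimal conformal change detection under unconditional false-alarm control. Ramdas (2026) treats log-optimal two-sample betting. On finite alphabets, error exponents with fixed-length training data are known (Gutman, 1989; Li and Wang, 2024). We know of no earlier characterization of the minimax delay under (1) for general classes of shifts.

## 3 Proposed Method

Throughout, $Z\sim\gamma$, and $B>1$ is a constant such that $1/B\le q_h\le B$ for all $h\in\mathcal H$. Proofs are in Appendix B.

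### 3.1 Forming the Test

With independent uniform variables $U_t$, define

$$
p_t=\frac{\#\{i:X_i^0\le X_t\}+U_t}{n+1},\qquad Z_n=\sqrt n\,\mathbb E_P[g(p_t)\mid D_0].
$$

The vector $Z_n$ is the bias that the reference induces in the features. It is unobserved, but its law is known. If $\bar g_i$ is the average of $g$ on $[\frac i{n+1},\frac{i+1}{n+1}]$, then

$$
Z_n=\sqrt n\sum_{i=0}^n\omega_i\bar g_i,\qquad \omega\sim\mathrm{Dirichlet}(1,\dots,1), \tag{4}
$$

where the $\omega_i$ are the $P$-masses of the gaps between reference scores.

Given a compact convex set $K\subset\mathbb R^d$, we use the bets

$$
b_\eta(p)=1+\frac{\langle\eta,g(p)\rangle}{\sqrt n}-\frac1n\max_{z\in K}\langle\eta,z\rangle . \tag{5}
$$

One linear feature and a symmetric interval $K$ give the form (3). Let $\mathcal E=\{\eta:\frac1{2B}\le b_\eta\le2B\text{ on }[0,1]\}$, and let $\mathcal N$ be a maximal $1/n$-separated subset of this bounded set. Define

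$$
S_t=\frac1{|\mathcal N|}\sum_{\eta\in\mathcal N}\prod_{j\le t}b_\eta(p_j),\qquad \tau_\alpha=\inf\{t:S_t\ge1/\alpha\}. \tag{6}
$$

**Theorem 3.1.** *Suppose $\mathbb P(Z_n\in K)\ge1-\delta$. Under the null, with probability at least $1-\delta$ over $D_0$, the process $S_t$ is a supermartingale given $D_0$. Hence $\tau_\alpha$ is $(\alpha,\delta)$-valid for every $n$ and $\alpha$.*

### 3.2 Choosing the Confidence Set

We will show that the best bet in (5) has expected log-growth close to

$$
\frac{\operatorname{dist}(h+Z_n,K)^2-m(h)}{2n}.
$$

So $K$ should contain $Z_n$ while staying far from $h+Z_n$, for every $h\in\mathcal H$.

A bet that is fair for a set of laws is fair for their mixtures, so (5) sees only the convex hull of $K$. A general test can protect a nonconvex set. The next lemma shows that convex sets already realize almost the whole transport distance.

**Lemma 3.2.** *For every prior $\pi$ on $\mathcal H$ there is a closed convex set $K_\pi$ with $\gamma(K_\pi)\ge1/2$ and*

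$$
\mathbb E\operatorname{dist}(h+Z,K_\pi)^2\ge W(\pi)^2-2W(\pi),
$$

*where $h\sim\pi$ is independent of $Z$.*

A minimax argument removes the prior.

**Lemma 3.3.** *There is a convex $1$-Lipschitz function $f\ge0$ with $f(x)\ge|x|-\sqrt d$ and $\mathbb Ef(Z)\le2$ such that, for every $h\in\mathcal H$,*

$$
\mathbb Ef(h+Z)^2-m(h)\ge\inf_\pi\{V(\pi)-2W(\pi)\}-1 .
$$

Our test is (6) with

$$
K=\{z:f(z)\le c_n\},\qquad c_n=\text{the }(1-\delta)\text{-quantile of }f(Z_n)\text{ under (4)}. \tag{7}
$$

### 3.3 Power Analysis

**Theorem 3.4 (optimal delay).** *Let $\beta,\delta\in(0,1/5]$ and $\lambda=\sqrt{\ln(1/(\beta\delta))}$. There are constants $C=C(B)$ and $n_0=n_0(B,\beta,\delta)$ with the following property. Suppose $n\ge n_0$ and $g$ has Lipschitz constant at most $n^{1/40}$. Then, for every class $\mathcal H$ and every $\alpha\in(0,1)$,*

$$
\frac{2n\ln(1/\alpha)}{(\rho+C)^2}\;\le\;\mathrm{Del}(\alpha)\;\le\;\frac{2n\,\big(\ln(1/\alpha)+2d\ln n\big)}{(\rho-C\lambda)_+^2}.
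$$

*The upper bound is achieved by the conditional CTM (6)–(7), whose wealth process does not depend on $\alpha$.*

The ratio of the two bounds tends to one whenever $\rho\to\infty$ and $\ln(1/\alpha)\gg d\ln n$. For a single shift, $\rho^2=2n\,\mathrm{KL}(Q\|P)$, and the formula gives the oracle delay $\ln(1/\alpha)/\mathrm{KL}(Q\|P)$.

For a larger class, $\rho$ can be much smaller. When $P$ is known, uncertainty about the shift affects only lower-order terms as $\alpha\to0$. With a finite reference, it lowers the growth rate itself, however long the stream is.

### 3.4 A Fixed Test Level

When $\ln(1/\alpha)$ is small compared with the dimension, the noise in the stream also matters. We treat this regime for weak shifts, fixing $g$ and $\mathcal H$ while $n\to\infty$.

Call $(\alpha,T)$ **attainable** if there are $(\alpha,\delta)$-valid tests $\tau_n$ with

$$
\liminf_n\ \inf_P\ \mathbb P(\tau_n\le Tn)\ge1-\beta\qquad\text{for every }h\in\mathcal H.
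$$

The probability is over both the reference and the shifted stream. Let $\mathsf R_T$ be the law of $(Z,Z+Z'/\sqrt T)$, where $Z'$ is an independent copy of $Z$. Define

$$
\Sigma_T(\pi)=\min_\Gamma\mathrm{KL}(\Gamma\|\mathsf R_T),\qquad\Sigma_T=\inf_\pi\Sigma_T(\pi), \tag{8}
$$

where $\Gamma$ ranges over couplings of $\gamma$ and $\pi*\mathcal N(0,(1+1/T)I_d)$. This is Schrödinger's bridge problem, the entropic version of quadratic transport (Léonard, 2014).

**Theorem 3.5.**

1. *If $(\alpha,T)$ is attainable, then $(1-\beta-\delta)\ln(1/\alpha)\le\Sigma_T+\ln2$.*
2. *For $\epsilon\in(0,1]$, the pair $(\alpha,(1+\epsilon)T)$ is attainable whenever*

$$
\ln\frac3\alpha\le\Sigma_T-2\sqrt{\frac{T\Sigma_T}\delta}-\frac{2(1+T)}\epsilon\ln\frac1\beta .
$$

Both bounds are dimension-free. When $\beta+\delta$ is small and $\Sigma_T/(1+T)$ is sufficiently large, they identify $\Sigma_T$ to leading order as the best attainable $\ln(1/\alpha)$, up to a factor $1+\epsilon$ in the horizon.

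**Remark.** Dropping the constraint on the first marginal in (8) leaves an ordinary KL divergence between the second marginals. This is the kind of quantity that governs unconditional e-values (Grünwald et al., 2024). It is at most $\mathbb E_\pi|h|^2/2$ for all $T$, in line with the saturation that Shaer et al. call test-time contamination. Conditional validity corresponds to imposing both marginals.

## 4 Examples

### 4.1 Shifts of Fixed Size

**Corollary 4.1.** *Fix $g$, and let $\mathcal H=\sqrt n\,\mathcal H_0$ for a fixed compact set $\mathcal H_0$ whose shifts all have $\mathrm{KL}(Q\|P)=\kappa>0$. Let $w=\mathbb E\max_{x\in\mathcal H_0}\langle x,Z\rangle$. For all large $n$, every limit point of $\ln(1/\alpha)/\mathrm{Del}(\alpha)$ as $\alpha\to0$ is within $C(B)\lambda\sqrt{\kappa/n}$ of*

$$
\kappa-\frac w{\sqrt n}.
$$

Thus the price of the reference is the Gaussian width of the likelihood ratios. For the shifts $q(u)=1+\frac12\cos(\pi ju)$, $1\le j\le d$, this width has order $\sqrt{\ln d}$. No test can therefore lose only $O(n^{-1/2})$ with a single constant for all of these smooth shifts.

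### 4.2 Dense and Sparse Shifts

**Corollary 4.2.** *In the setting of Theorem 3.4, suppose $|h|\le n^{1/8}$ on $\mathcal H$.*

1. *If $\mathcal H=\{h:|h|=a\}$, then $\rho=\sqrt{d+a^2}-\sqrt d+O(1)$.*
2. *Fix $\nu\in(0,1)$ and $c\ne0$. If $\mathcal H$ consists of the vectors with $\lfloor\nu d\rfloor$ entries equal to $c$ and the others zero, then as $d\to\infty$,*

$$
\rho/\sqrt d\to W_2\big(\mathcal N(0,1),\,(1-\nu)\mathcal N(0,1)+\nu\mathcal N(c,1)\big).
$$

In part 1, write $a^2=n\varepsilon^2$, so that $\varepsilon^2=\chi^2(Q\|P)$. At small levels, the optimal delay is asymptotic to

$$
\frac{8d\ln(1/\alpha)}{n\varepsilon^4}\quad\text{if }\ \frac{\sqrt d}{\varepsilon^2}\ll n\ll\frac d{\varepsilon^2},\qquad\qquad\frac{2\ln(1/\alpha)}{\varepsilon^2}\quad\text{if }\ n\gg\frac d{\varepsilon^2}.
$$

The two thresholds are the classical sample sizes for testing and for estimation (Ingster and Suslina, 2003). Between them, doubling the reference halves the optimal delay.

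### 4.3 Comparison with the DKW Band

Take $g_j(u)=\sqrt2\cos(\pi ju)$ and the sphere of radius $a$, with $d\to\infty$ slowly and $\sqrt d\ll a\ll d$. By Corollary 4.2, our test asymptotically attains the oracle delay at small levels.

The shift $h=ae_d$ moves the CDF by at most $a/(d\sqrt n)=o(n^{-1/2})$. With probability at least $1-\delta-o(1)$, the CDF of $Q$ therefore lies inside the DKW band. On that event, any test that protects all continuous laws in the band rejects with probability at most $\alpha$. Its expected delay is infinite, whatever betting function it uses.

## 5 Discussion

The reference-conditional design of Shaer et al. is minimax optimal at small levels, once the confidence set is chosen by transport. The effective signal strength depends on the whole class of shifts being monitored, and (2) computes it.

Several limitations remain. We treat immediate shifts with bounded log-likelihood ratios. We have not optimized the exponent $1/40$, and the threshold $n_0$ from our proof is large, although validity holds for every $n$. The construction of $K$ and the mixture (6) are not computationally efficient in high dimension. Finally, the test in Theorem 3.5 has a fixed horizon, and we do not claim that a supermartingale attains that bound.

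## Appendix A. Standard Results

**Gaussian inequalities** (Ledoux, 2001). If $\gamma(K)\ge1/2$, then $\operatorname{dist}(Z,K)$ is stochastically dominated by $\zeta_+$, where $\zeta\sim\mathcal N(0,1)$. A locally Lipschitz $G$ satisfies the Poincaré inequality $\operatorname{Var}G(Z)\le\mathbb E|\nabla G(Z)|^2$. If $G$ is $1$-Lipschitz, each tail of $G(Z)-\mathbb EG(Z)$ beyond $x$ has probability at most $e^{-x^2/2}$.

**Contraction** (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). Let $\mu$ have a finite second moment and a smooth density $e^{-U}$ with $\nabla^2U\preceq I_d$. The $W_2$-optimal map from $\mu$ to $\gamma$ is the gradient of a convex function and is $1$-Lipschitz.

**Minimax theorem.** If $\mathcal V$ is a convex set of continuous functions on a compact set $\mathcal H$, then $\sup_{v\in\mathcal V}\min_hv(h)=\inf_\pi\sup_{v\in\mathcal V}\mathbb E_\pi v$.

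**Entropic transport** (Rüschendorf and Thomsen, 1993; Nutz, 2022). Let $c\ge0$ be $\gamma\otimes\mu$-integrable. The functional $\int c\,d\Gamma+\mathrm{KL}(\Gamma\|\gamma\otimes\mu)$ has a minimizer among couplings of $\gamma$ and $\mu$. Its density with respect to $\gamma\otimes\mu$ is $e^{a(z)+a'(x)-c(z,x)}$, with $a\in L^1(\gamma)$ and $a'\in L^1(\mu)$.

**Reverse hypercontractivity** (Borell, 1982). Let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $(1+k)^{-1/2}I_d$, where $k>0$. For integrable $L$,

$$
\mathbb E\Big[\big(\mathbb E[e^{L(Z_2)}\mid Z_1]\big)^{-k}\Big]\le e^{-k\,\mathbb EL(Z_2)} .
$$

## Appendix B. Proofs

### B.1 Proof of Theorem 3.1

Given $D_0$, the $p_t$ are i.i.d. Under the null, if $Z_n\in K$, then

$$
\mathbb E_P[b_\eta(p_t)\mid D_0]=1+\frac1n\Big(\langle\eta,Z_n\rangle-\max_{z\in K}\langle\eta,z\rangle\Big)\le1 .
$$

So $S_t$ is an average of nonnegative supermartingales, and Ville's inequality applies. ∎

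### B.2 Proof of Lemma 3.2

Write $W=W(\pi)$. The law $\mu=\pi*\gamma$ has density $e^{-U}$, where

$$
U(x)=\tfrac12|x|^2-\ln\int e^{\langle h,x\rangle-|h|^2/2}\,\pi(dh)+\text{const}.
$$

The logarithmic term is convex, so $\nabla^2U\preceq I_d$. Hence the optimal map $\nabla\varphi$ from $\mu$ to $\gamma$ is $1$-Lipschitz. The conjugate $\varphi^*$ is then $1$-strongly convex, which means that $G=\varphi^*-\frac12|\cdot|^2$ is convex. The domain of $G$ is convex and has full $\gamma$-measure, so $G$ is finite everywhere.

Let $X\sim\mu$ and $Z'=\nabla\varphi(X)\sim\gamma$. Almost surely $\nabla G(Z')=X-Z'$. The Poincaré inequality gives $\operatorname{Var}G(Z')\le W^2$. A median $M$ of $G(Z')$ therefore satisfies $M\le\mathbb EG(Z')+W$.

Set $K_\pi=\{G\le M\}$. For $y\in K_\pi$, convexity gives $\langle X-Z',y-Z'\rangle\le M-G(Z')$. Thus

$$
|X-y|^2\ge|X-Z'|^2-2\langle X-Z',y-Z'\rangle\ge|X-Z'|^2+2\big(G(Z')-M\big).
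$$

Minimize over $y\in K_\pi$ and take expectations. ∎

### B.3 Proof of Lemma 3.3

Apply the minimax theorem to the convex hull of the functions $h\mapsto\mathbb E\operatorname{dist}(h+Z,K_\pi)^2-m(h)$. By Lemma 3.2, there are finitely many priors $\pi_j$ and probability weights $w_j$ for which

$$
f_0(x)=\Big(\sum_jw_j\operatorname{dist}(x,K_{\pi_j})^2\Big)^{1/2}
$$

satisfies the displayed inequality of the lemma. The function $f_0$ is convex and $1$-Lipschitz, and $\mathbb Ef_0(Z)^2\le\mathbb E\zeta_+^2=1/2$.

Take $f=\max\{f_0,|\cdot|-\sqrt d\}$. Since $\mathbb E|Z|\le\sqrt d$ and $\operatorname{Var}|Z|\le1$, we have $\mathbb Ef(Z)^2\le3/2$. ∎

### B.4 Two Auxiliary Lemmas

In Sections B.4–B.6, put $s=n^{1/40}$, so that $\sqrt n=s^{20}$. Since $g$ is $s$-Lipschitz and has mean zero, $|g|\le s$ and $d\le s^2$.

The constant $C$ depends only on $B$ and may change between lines. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in $g$, $\mathcal H$, $P$, $\alpha$ and the test. We take $n$ large in terms of $B,\beta,\delta$.

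**Lemma B.1.** *If $h\in\mathcal H$ and $|h|\le s^5$, then $|m(h)|\le Bs^{-4}\le1$. For every $h\in\mathcal H$ and $\ell\ge(|h|-2s^4)_+$,*

$$
m(h)\le\Big(1-\frac1{2B}\Big)\ell^2+1,\qquad|h|\le s^5+2\ell. \tag{9}
$$

*Moreover, for every prior $\pi$,*

$$
W(\pi)\le C\big(\sqrt{V(\pi)_+}+1\big). \tag{10}
$$

*Proof.* Taylor's formula gives $m(h)=n\int(q_h-1)^2(1-1/\xi)$, where $\xi(u)$ lies between $1$ and $q_h(u)$. Hence

$$
m(h)\le(1-1/B)|h|^2,\qquad|m(h)|\le Bs|h|^3/\sqrt n .
$$

The second bound proves the first claim, and also (9) when $|h|\le s^5$. Otherwise $\ell\ge(1-2/s)|h|$, and (9) follows from the first bound.

For (10), couple $h+Z$ optimally with $Z'\sim\gamma$, and apply (9) to

$$
\ell=|h+Z-Z'|+(|Z|-s^4)_++(|Z'|-s^4)_+ .
$$

Since $d\le s^2$, we have $\|\ell\|_{L^2}\le W+1$. Taking expectations gives $V\ge W^2/(2B)-2W-2$, which implies (10). ∎

**Lemma B.2.** *There is a coupling with $\mathbb E|Z_n-Z|=o(1)$.*

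*Proof.* Let $N=n+1$, and write $\omega_i=E_i/\sum_jE_j$ with i.i.d. standard exponentials $E_i$. Since $\sum_i\bar g_i=0$,

$$
Z_n=\frac{\sqrt{nN}}{\sum_jE_j}\,\tilde Z,\qquad\tilde Z=N^{-1/2}\sum_i(E_i-1)\bar g_i .
$$

The prefactor is $1+O(n^{-1/2})$ in $L^2$, so $\mathbb E|Z_n-\tilde Z|=O(s/\sqrt n)$.

Convolving a $1$-Lipschitz function with $\mathcal N(0,s^{-4}I_d)$ changes it by at most $1/s$, and makes its third directional derivatives $O(s^4)$. Replace the variables $E_i-1$ one at a time by independent standard normals $\zeta_i$. By Taylor's formula, the expectation of the smoothed function changes by $O(s^7/\sqrt n)$ in total. By Kantorovich–Rubinstein duality, $\tilde Z$ is within $o(1)$ in $W_1$ of $N^{-1/2}\sum_i\zeta_i\bar g_i$.

The latter has the law of the Wiener integral of the step function with values $\bar g_i$. That integral is within $s/N$ in $L^2$ of the Wiener integral of $g$, whose law is $\gamma$. ∎

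### B.5 Proof of Theorem 3.4: Upper Bound

We may assume that $\rho$ exceeds a large multiple of $\lambda$. We will use the elementary inequality

$$
x^2-c(x+1)\ge(x-c-1)^2\qquad(c\ge0,\ x\ge c+1). \tag{11}
$$

Fix $P$ and $h\in\mathcal H$. Put $f_h=\|f(h+Z)\|_{L^2}$ and $J=f_h^2-m(h)$. Lemma 3.3, (10) and (11) give $J\ge(\rho-C)^2$. Also $f_h\ge|h|-s$, so (9) gives $f_h\le C(\sqrt J+1)$.

**Step 1: a good reference set.** Lemma B.2 and Gaussian concentration give $c_n\le C\lambda$. Hence $K$ lies in the ball of radius $2s$.

We also have $\mathbb Ef(h+Z)\ge f_h-1$. By Lemma B.2, concentration and the DKW inequality, the following hold together with probability at least $1-\beta$ over $D_0$:

$$
f(h+Z_n)\ge f_h-C\lambda,\qquad|Z_n|\le2s,\qquad|p_t-F(X_t)|\le s/\sqrt n\ \text{ for all values of }X_t,U_t .
$$

Condition on such a $D_0$. Let $y$ be the projection of $h+Z_n$ onto $K$, and set

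$$
v=Z_n-y,\qquad\eta=h+v,\qquad\ell=|\eta|=\operatorname{dist}(h+Z_n,K).
$$

Then $|v|\le4s$ and $\ell=O(\sqrt n)$. Since $f$ is $1$-Lipschitz, $\ell\ge f_h-C\lambda$. Since $K$ is convex, $\max_{z\in K}\langle\eta,z\rangle=\langle\eta,y\rangle$.

**Step 2: the growth of this bet.** We have $\|b_\eta-q_h\|_\infty=O(s^2/\sqrt n)$, so $\eta\in\mathcal E$. Write $u=F(X_t)$, and let

$$
R=\sqrt n\,\big(b_\eta(p_t)-q_h(u)\big)=\langle v,g(u)\rangle+\langle\eta,g(p_t)-g(u)\rangle-\langle\eta,y\rangle/\sqrt n .
$$

The last two terms are $O(\ell s^2/\sqrt n)$, and $|R|=O(s^2)$. Under $P$, the variable $u$ is uniform. Using $1/q_h=1+O(s|h|/\sqrt n)$ and $|h|\le\ell+4s$, we obtain

$$
\sqrt n\,\mathbb E_PR=\langle\eta,v\rangle,\qquad\mathbb E_P\frac{R^2}{q_h(u)}=|v|^2+O\Big(\frac{(\ell+1)s^6}{\sqrt n}\Big).
$$

Now use $dQ/dP=q_h(u)$ and the inequality $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$. With $x=R/(\sqrt n\,q_h(u))$, this gives

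$$
\begin{aligned}
2n\,\mathbb E_Q\ln b_\eta(p_t)&\ge2n\int q_h\ln q_h+2\langle\eta,v\rangle-|v|^2-o(\ell+1)\\
&=\ell^2-m(h)-o(\ell+1).
\end{aligned}
$$

Moving $\eta$ by at most $1/n$ within $\mathcal E$ changes $\ln b_\eta$ uniformly by $o(1/n)$. So some bet in $\mathcal N$ has expected log-growth $\mu_*$ satisfying

$$
2n\mu_*\ge(\ell-1)_+^2-2-m(h)\ge J-C\lambda(f_h+1)\ge J-C\lambda(\sqrt J+1).
$$

By (11), $2n\mu_*\ge(\rho-C\lambda)^2$.

**Step 3: the stopping time.** For $\eta\in\mathcal E$, the standard deviation of $b_\eta$ under the uniform law is $|\eta|/\sqrt n$, and it is at most $B$. A volume bound gives $|\mathcal N|\le(1+2Bn^{3/2})^d$.

The test stops no later than the time at which the log-wealth of the selected bet reaches $\ln(|\mathcal N|/\alpha)$. This log-wealth is a random walk with positive drift $\mu_*$ and increments bounded by $\ln(2B)$. Wald's identity gives

$$
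\mathbb E_Q[\tau_\alpha\mid D_0]\le\frac{\ln(1/\alpha)+\ln|\mathcal N|+\ln(2B)}{\mu_*}\le\frac{2n\big(\ln(1/\alpha)+2d\ln n\big)}{(\rho-C\lambda)^2}.\qquad∎
$$

### B.6 Proof of Theorem 3.4: Lower Bound

Suppose a valid test has delay at most $2n\ln(1/\alpha)/r^2$, where $r>0$. We show that $r\le\rho+C$.

**Step 1: a family of nulls.** For $\theta\in\Theta=\{|\theta|\le s^4\}$, let $P_\theta$ be the law on $[0,1]$ with density

$$
\exp\big(\langle\theta,g\rangle/\sqrt n-\psi(\theta)/n\big),\qquad\psi(\theta)=n\ln\int e^{\langle\theta,g\rangle/\sqrt n}.
$$

This density is $1+O(s^{-15})$. Hence $\nabla^2\psi=\operatorname{Cov}_\theta(g)=I_d+O(s^{-15})$ in operator norm, and

$$
\psi(\theta)=\tfrac12|\theta|^2+O(s^{-7}),\qquad\nabla\psi(\theta)=\theta+o(1),\qquad2n\,\mathrm{KL}(P_\theta\|P_{\theta'})=|\theta-\theta'|^2+O(s^{-7}).
$$

Let $Q_{\theta,h}$ be the shift of $P_\theta$ by $q_h$. The quantile function of $P_\theta$ satisfies $F_\theta^{-1}(u)=u+O(s^{-15})$, so

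$$
\sqrt n\,(\mathbb E_{Q_{\theta,h}}g-\mathbb E_{P_\theta}g)=\int\langle h,g(u)\rangle\,g(F_\theta^{-1}(u))\,du=h+O(|h|s^{-14}).
$$

Splitting the log-likelihood ratio at $P_\theta$ gives

$$
\mathrm{KL}(Q_{\theta,h}\|P_{\theta'})=\int q_h\ln q_h+\mathrm{KL}(P_\theta\|P_{\theta'})+\frac{\langle\theta-\theta',\,\mathbb E_{Q_{\theta,h}}g-\mathbb E_{P_\theta}g\rangle}{\sqrt n}.
$$

With $\ell=|h+\theta-\theta'|$, and using (9) for the inequality, we conclude that

$$
2n\,\mathrm{KL}(Q_{\theta,h}\|P_{\theta'})=\ell^2-m(h)+O(s^{-7}+|h|s^{-10})\le(\ell+1)^2-m(h). \tag{12}
$$

**Step 2: a Gaussian posterior.** Draw $\theta$ from the density proportional to $e^{\psi(\theta)-|\theta|^2/2}$ on $\Theta$, and then draw $D_0$ from $P_\theta^n$. Put $Y=n^{-1/2}\sum_ig(X_i^0)$. The posterior of $\theta$ is exactly $\mathcal N(Y,I_d)$ conditioned on $\Theta$.

Let $Z$ be independent of $(\theta,D_0)$. The total variation distance between the laws of $(D_0,\theta)$ and $(D_0,Y+Z)$ is then $\mathbb P(Y+Z\notin\Theta)$. We check that this is $o(1)$.

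First, $\mathbb E|Y+Z-\theta|^2=O(s^2)$, so $|Y+Z-\theta|\le s^{3/2}$ with probability $1-o(1)$. Second, the prior density is within a factor $1+o(1)$ of uniform, so

$$
\mathbb P(|\theta|>s^4-s^{3/2})=O(ds^{-5/2})=o(1).
$$

**Step 3: the protected set.** Define

$$
\mathcal C=\{\theta'\in\Theta:\mathbb P_{P_{\theta'}}(\tau<\infty\mid D_0)\le\alpha\}.
$$

This is a random closed set, because the rejection probability is an increasing limit of continuous functions of $\theta'$. Validity gives $\mathbb P(\theta\in\mathcal C)\ge1-\delta$.

Suppose $\theta'\in\mathcal C$ and the conditional expected delay under $Q=Q_{\theta,h}$ is finite. A change of measure, Jensen's inequality and Wald's identity give

$$
\alpha\ge\exp\big(-\mathbb E_Q[\tau\mid D_0]\,\mathrm{KL}(Q\|P_{\theta'})\big).
$$

Put $r_h=(r^2+m(h))_+^{1/2}$. By (12), whenever the delay bound holds we have $\operatorname{dist}(\theta+h,\mathcal C)\ge r_h-1$.

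The random set $\mathcal K=\mathcal C-Y$ is independent of $Z$. By Step 2, for each $h\in\mathcal H$,

$$
\mathbb P(Z\in\mathcal K)\ge1-\delta-o(1),\qquad\mathbb P\big(\operatorname{dist}(h+Z,\mathcal K)\ge r_h-1\big)\ge1-\beta-o(1). \tag{13}
$$

**Step 4: a deterministic Lipschitz function.** The shifts on which the test is slow may depend on $D_0$. We remove this dependence by a soft maximum over $\mathcal K$. Define the events

$$
A=\{\gamma(\mathcal K)\ge\tfrac12\},\qquad A_h=A\cap\big\{\gamma\{z:\operatorname{dist}(h+z,\mathcal K)\ge r_h-1\}\ge\tfrac12\big\}.
$$

By (13) and Markov's inequality, $\mathbb P(A_h)\ge1-2\delta-2\beta-o(1)\ge1/6$. Set

$$
\phi(x)=\ln\big(1+\mathbb E[\mathbf 1_Ae^{\operatorname{dist}(x,\mathcal K)}]\big).
$$

This function is nonnegative and $1$-Lipschitz. Isoperimetry gives $\mathbb Ee^{\phi(Z)}\le1+\mathbb Ee^{\zeta_+}\le3$, and hence $\|\phi(Z)\|_{L^2}\le2$.

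On $A_h$, isoperimetry also gives $\mathbb E[\operatorname{dist}(h+Z,\mathcal K)\mid\mathcal K]\ge r_h-1-\mathbb E\zeta_+$. By Jensen's inequality,

$$
\mathbb E\phi(h+Z)\ge\ln\mathbb P(A_h)+\mathbb E[\operatorname{dist}(h+Z,\mathcal K)\mid A_h]\ge r_h-4 .
$$

Now let $h\sim\pi$ for any prior $\pi$. Since $\phi$ is $1$-Lipschitz,

$$
(\mathbb E_\pi r_h^2)^{1/2}\le4+\|\phi(h+Z)\|_{L^2}\le6+W(\pi).
$$

As $r_h^2\ge r^2+m(h)$, it follows from (10) that

$$
r^2\le V(\pi)+12W(\pi)+36\le\big(\sqrt{V(\pi)_+}+C\big)^2 .
$$

Take the infimum over $\pi$. ∎

### B.7 Proof of Theorem 3.5

Here $g$, $\mathcal H$, $T$ and $\alpha$ are fixed.

**Part 1.** Consider tests based on $\lfloor Tn\rfloor$ observations from $P_\vartheta$. We claim that, on any fixed ball, each such power function is uniformly within $o(1)$ of a power function in the model $\mathcal N(\vartheta,I_d/T)$. The error is uniform over tests.

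Indeed, by Pinsker's inequality these power functions are equi-Lipschitz on bounded sets. Any sequence of them therefore has a locally uniformly convergent subsequence. By local asymptotic normality, its limit is a Gaussian power function (van der Vaart, 1998, Theorem 15.1). This proves the claim. It remains true for balls of radius $M_n\le s^4$ tending to infinity slowly enough.

Repeat Steps 1–2 of Section B.6 with $\Theta$ of radius $M_n/2$, and define $\mathcal C$ as in Step 3. The conclusion of Step 2 still holds because $d$ is fixed. By the equality in (12), $n\,\mathrm{KL}(Q_{\theta,h}\|P_{\theta+h})\to0$ uniformly. So these two laws are interchangeable up to time $Tn$, at a cost $o(1)$ in total variation.

Fix $\pi$, and let $u(\vartheta)=\mathbb P_{P_\vartheta}(\tau_n\le Tn\mid D_0)$. With $h\sim\pi$, define

$$
x(D_0)=\gamma(\mathcal C-Y)+\mathbb E\big[\mathbf 1\{Y+Z\in\Theta\}\,u(Y+Z+h)\mid D_0\big]-1 .
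$$

Validity, power and Fatou's lemma give $\mathbb Ex(D_0)\ge1-\delta-\beta-o(1)$.

Now fix $D_0$, and let $\phi$ be a Gaussian test whose power function approximates $u$. Consider the function

$$
(z,z')\mapsto\mathbf 1\{Y+z\in\mathcal C\}\,\phi(Y+z').
$$

Its mean under $\mathsf R_T$ is at most $\alpha+o(1)$. Its mean under any coupling $\Gamma$ in (8) is at least $x(D_0)-o(1)$. By data processing,

$$
\Sigma_T(\pi)\ge x(D_0)\ln(1/\alpha)-\ln2-o(1).
$$

Average over $D_0$, let $n\to\infty$, and take the infimum over $\pi$.

**Part 2.** Put $v=1+1/T$. For a function $L$, define

$$
A_L(z)=\ln\mathbb Ee^{L(z+Z'/\sqrt T)},\qquad\mathcal R(L)=\sup_{H:\,\gamma(H)\ge\delta/2}\mathbb E[A_L(Z)\mid Z\in H].
$$

By Hölder's inequality, $\mathcal R$ is convex. If $\mathcal R(L)\le0$, then $\mathbb P(A_L(Z)>0)<\delta/2$.

*A potential for each prior.* Fix $\pi$, and let $\mu=\pi*\mathcal N(0,vI_d)$. Up to an additive constant, (8) is the entropic transport problem with cost $T|x-z|^2/2$. Let $a,a'$ be its potentials, and put $L=a'+\ln(d\mu/dx)$.

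The marginal equations and Jensen's inequality bound both potentials above by $\frac T2|\cdot|^2+O(1+|\cdot|)$. Substituting the bound on $a$ into the equation for $a'$ gives a quadratic lower bound on $a'$. Thus $|L(x)|=O(1+|x|^2)$, and $h\mapsto\mathbb EL(h+\sqrt vZ)$ is continuous.

The function $A_L+\frac T2|\cdot|^2$ is a log-Laplace transform that is finite almost everywhere. It is therefore finite and smooth everywhere.

Under the optimal coupling $(Z,X)$, the law of $X$ given $Z=z$ has density $e^{L-A_L(z)}$ with respect to $\mathcal N(z,I_d/T)$. Therefore

$$
\Sigma_T(\pi)=\mathbb EL(X)-\mathbb EA_L(Z),\qquad\nabla A_L(z)=T\big(\mathbb E[X\mid Z=z]-z\big).
$$

A law with mean $z'$ has divergence at least $T|z'-z|^2/2$ from $\mathcal N(z,I_d/T)$. With the Poincaré inequality, this gives

$$
\operatorname{Var}A_L(Z)\le\mathbb E|\nabla A_L(Z)|^2\le2T\Sigma_T(\pi).
$$

By Cauchy–Schwarz, $\mathcal R(L)\le\mathbb EA_L(Z)+2\sqrt{T\Sigma_T(\pi)/\delta}$. After subtracting a constant from $L$, we have

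$$
\mathcal R(L)\le0,\qquad\mathbb E_\mu L\ge\Sigma_T(\pi)-2\sqrt{T\Sigma_T(\pi)/\delta}.
$$

*One potential for the class.* The map $x\mapsto x-2\sqrt{Tx/\delta}$ is increasing where it is positive, and it is positive at $\Sigma_T$ by hypothesis. The minimax theorem gives a finite convex combination $L$ of the potentials above such that $\mathcal R(L)\le0$ and

$$
\mathbb EL(h+\sqrt vZ)\ge\ln\frac2\alpha+\frac{2(1+T)}\epsilon\ln\frac1\beta\qquad\text{for all }h\in\mathcal H. \tag{14}
$$

*From expectation to power.* Let $T'=(1+\epsilon)T$ and $v'=1+1/T'$. Define the continuous function

$$
\mathsf e(x)=\mathbb Ee^{L(x+\sqrt{v-v'}\,Z')}.
$$

Apply reverse hypercontractivity with $k=v/v'-1\ge\epsilon/(2(1+T))$. Together with (14) and Markov's inequality, it gives

$$
\mathbb P\big(\mathsf e(h+\sqrt{v'}Z)\ge2/\alpha\big)\ge1-\beta .
$$

Also $\mathbb E\,\mathsf e(z+Z'/\sqrt{T'})=e^{A_L(z)}$ for every $z$.

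*The test.* At time $t=\lfloor T'n\rfloor$, compute $\bar X=\frac{\sqrt n}t\sum_{j\le t}g(p_j)$. Reject with probability $\min\{1,\alpha\,\mathsf e(\bar X)/2\}$, and otherwise never reject.

Given $D_0$, the vectors $g(p_j)$ are i.i.d. and bounded. The conditional mean of $\bar X$ is $Z_n+h+o_P(1)$, with $h=0$ under the null. Its conditional covariance tends in probability to $I_d/T'$. By the central limit theorem and Lemma B.2, the limiting power is at least $1-\beta$.

Under the null, the conditional rejection probability converges in law to a variable bounded by $\alpha e^{A_L(Z)}/2$. It therefore exceeds $\alpha$ with probability at most $\delta/2+o(1)$. None of these laws depends on $P$, so the test is $(\alpha,\delta)$-valid for all large $n$. For the remaining $n$, use the test that never rejects. ∎

### B.8 Proofs of Corollaries 4.1 and 4.2

**Corollary 4.1.** Since $h$ and $Z$ are independent, any coupling of $h+Z$ with $Z'\sim\gamma$ satisfies

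$$
\mathbb E|h+Z-Z'|^2-\mathbb Em(h)=2n\kappa-2\,\mathbb E\langle h,Z'\rangle+\mathbb E|Z-Z'|^2\ge2n\kappa-2\sqrt n\,w .
$$

Conversely, let $h$ be a measurable maximizer of $\langle h,Z'\rangle$ over $\mathcal H$, and take $Z$ independent of $Z'$. The middle expression then equals $2n\kappa-2\sqrt n\,w+2d$. Thus $\rho^2=2n\kappa-2\sqrt n\,w+O(d)$, and Theorem 3.4 gives the claim. ∎

**Corollary 4.2.** By Lemma B.1, $|m|\le1$ on $\mathcal H$, so $|\rho-\inf_\pi W(\pi)|\le1$.

For part 1, the triangle inequality in $L^2$ gives $W(\pi)\ge\sqrt{d+a^2}-\sqrt d$ for every $\pi$. For the uniform prior, both laws are rotation invariant. Couple them with a common direction and independent radii. Each radius has variance at most $1$, so this coupling shows that $W(\pi)\le\sqrt{d+a^2}-\sqrt d+3$.

For part 2, a uniformly chosen coordinate of any coupling is a coupling of the two one-dimensional laws, with $\nu$ replaced by $\lfloor\nu d\rfloor/d$. This proves the lower bound. For the upper bound, draw the entries of $h$ independently from $(1-\nu)\delta_0+\nu\delta_c$, and couple optimally in each coordinate. Changing $O(\sqrt d)$ entries in expectation puts $h$ in $\mathcal H$. This changes the Wasserstein distance by $O(d^{1/4})=o(\sqrt d)$. ∎
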